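# How Many Agents Need an Internal Model in Distributed Resource Allocation Over Weight-Balanced Digraphs?

Claude

*Autonomous unpublished manuscript*

**Abstract**—An existing resource allocation algorithm for strongly connected, weight-balanced digraphs rejects disturbances by placing an internal model in every agent. This paper determines which agents can do without one. Every agent is disturbed, but only a proper subset is equipped, and the others run the uncompensated algorithm. Costs are private, smooth and strongly convex, and the equipped agents know the digraph and the disturbance frequencies. Under an explicit gain condition, the optimal allocation is attainable if and only if the frequencies are nonzero and the Laplacian satisfies two rank conditions. Given a common clock, it is then attained exponentially from every initial state, with no added link or message variable. At least one third of the agents must be equipped. This bound is attained on directed rings and for almost all balanced weights on any Hamiltonian digraph.

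**Index Terms**—Distributed optimization, resource allocation, internal model, disturbance rejection, decentralized control.

## I. INTRODUCTION

Resource allocation asks a network to divide a given total at least cost, and continuous-time algorithms for it are well developed [1], [2]. When the agents are physical devices, persistent disturbances keep them away from the optimum.

The usual remedy is the internal model principle [3]. It has been applied to output synchronization [4], to distributed optimization [5] and, by Li, Deng and Nian [6], to resource allocation over weight-balanced digraphs. Each of these designs modifies every agent.

Intervening at a few nodes has been studied for other purposes. Retrofit control [7] adds local controllers while preserving the stability of a network. The works [8], [9] minimize the number of input and output nodes needed to decouple target nodes from disturbed nodes in a linear network. They do so by cutting the paths between the two sets, which is impossible when every allocation is both disturbed and a target. The decentralized servomechanism theory of [10] concerns linear plants whose controllers measure the regulated errors.

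This paper asks whether some agents in the algorithm of [6] can reject the disturbances of all the others, without access to their inputs, allocations or costs. To our knowledge, this question has not been posed. There are three contributions. (i) We give a necessary and sufficient condition on the equipped set. Necessity holds even if the equipped agents pool their information. (ii) Under this condition and a gain inequality, we construct a globally and exponentially convergent algorithm for nonquadratic costs. It needs the digraph and a common clock, but uses only the existing messages. (iii) We show that the $N$ equipped agents of [6] can be reduced to $\lceil N/3\rceil$ on suitable digraphs, and never further. On rings of $3m\ge6$ agents, distributed linear time-invariant controllers cannot attain this number.

The construction borrows three ideas: signalling through the plant [11], zooming quantizers [12], and the iterative correction of Fourier coefficients [13]. Here the signalling medium is the resource price, and convexity replaces knowledge of the plant.

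Section II states the problem, Section III solves it, and Section IV concludes.

*Notations:* $\mathrm i$ is the imaginary unit, $\|\cdot\|$ is the Euclidean norm, and col stacks vectors. A matrix indexed by agents acts on stacked vectors through its Kronecker product with $I_n$, which is omitted. For a set $E$ of agents, $J_E$ consists of the columns of $I_N$ indexed by $E$, and $y_E=J_E^Ty$. Finally, $\Pi=I_N-1_N1_N^T/N$.

## II. PRELIMINARIES AND FORMULATION

### A. Graph Theory and Convex Analysis

Let $\mathcal G$ be a strongly connected, weight-balanced digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The weight $a_{ij}$ is positive when $i$ receives from $j$, and $j$ is then an in-neighbor of $i$. The Laplacian $L$ satisfies $L1_N=L^T1_N=0$ and
$$p^TLp\ge\tfrac12\hat\lambda_2\|\Pi p\|^2,$$
where $\hat\lambda_2>0$ is the second smallest eigenvalue of $L+L^T$. Consequently, $\mathrm i\nu+kL$ is invertible for real $\nu\ne0$ and $k>0$.

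A differentiable function $f$ is $\omega$-strongly convex if $(x-x')^T(\nabla f(x)-\nabla f(x'))\ge\omega\|x-x'\|^2$ for all $x,x'$.

### B. Problem Formulation

Agent $i$ has an allocation $x_i\in\mathbb R^n$ governed by
$$\dot x_i=u_i+d_i,\qquad \dot w_i=Sw_i,\qquad d_i=Cw_i. \tag{1}$$
As in [6], the eigenvalues of $S$ are distinct and lie on the imaginary axis. We write them as $\mathrm i\nu$, $\nu\in\Omega$, and take $(C,S)$ observable. Hence, for each $\nu\in\Omega$, there is $h_\nu\neq0$ such that $d=\operatorname{Re}(p\otimes h_\nu e^{\mathrm i\nu t})$ is a possible disturbance for every $p\in\mathbb C^N$.

Given constant local resources $b_i$, the problem is
$$\min\ f(x)=\sum_i f_i(x_i)\quad\text{subject to}\quad\sum_i x_i=\sum_i b_i. \tag{2}$$

**Assumption 1.** Each $f_i$ is $\omega$-strongly convex with $\theta$-Lipschitz gradient, where $0<\omega\le\theta$.

The optimum $x^*$ is then the unique feasible point at which all $\nabla f_i(x_i^*)$ coincide.

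Fix a nonempty proper subset $E\subset\mathcal V$ of *equipped* agents. The others are *plain*. They run the algorithm of [6] with its internal model removed:
$$\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)-y_i+d_i,\\
\dot y_i&=k_1\big((Lz)_i+x_i-b_i\big)-k_2(Ly)_i,\\
\dot z_i&=-\big((Lz)_i+x_i-b_i\big).
\end{aligned}\tag{3}$$

**Assumption 2.** $k_1>0$ and $k_2>1+2k_1/(\omega\hat\lambda_2)$.

An equipped agent $j$ observes $x_j$, $b_j$, $\nabla f_j(x_j)$ and the messages $(y_i,z_i)$ of its in-neighbors. It chooses $u_j$ and one message $(y_j,z_j)$, which all its out-neighbors receive.

A *strategy* is a causal deterministic rule producing these choices as locally integrable signals. It may use $\mathcal G,E,S,C,k_1,k_2,\omega,\theta$ and a common clock. It is *distributed* if each equipped agent uses only its own observations, and *pooled* if it may use those of all equipped agents. It *solves* the problem if, for all costs satisfying Assumption 1 and all resources, disturbances and initial states, closed-loop solutions exist on $[0,\infty)$ and satisfy $x(t)\to x^*$.

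Let $O$ consist of the equipped agents and their in-neighbors. We will show that solvability is decided by the following conditions.

- **(C0)** $0\notin\Omega$.
- **(C1)** $\operatorname{rank}[J_E,\ LJ_E,\ L^2J_E]=N$.
- **(C2)** $\operatorname{rank}[J_O,\ L^TJ_O]=N$.

Condition (C1) says that $p=0$ whenever $p$, $L^Tp$ and $(L^T)^2p$ vanish on $E$. Condition (C2) says that $p=0$ whenever $p$ and $Lp$ vanish on $O$. For symmetric $L$, (C1) implies (C2), since the columns of $J_E$ and $LJ_E$ are supported on $O$.

## III. MAIN RESULT

Subsections III-A and III-B construct and analyze an algorithm under Assumptions 1 and 2 and (C0)–(C2). Subsection III-C proves necessity and counts the equipped agents.

The constants $c,c_0,c_1,\dots$, and those implied by $\mathcal O(\cdot)$, depend only on $\mathcal G,E,S,n,k_1,k_2,\omega,\theta$. The value of $c$ may change between occurrences.

### A. Distributed Algorithm Design

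Each equipped agent runs (3) with an additive input $v_j\in\mathbb R^{3n}$. With $\zeta=\operatorname{col}(x,y,z)$, the network is
$$\dot\zeta=\mathcal A\zeta+P(d-\nabla f(x))+\operatorname{col}(0,-k_1b,b)+\mathcal Bv, \tag{4}$$
where
$$\mathcal A=\begin{bmatrix}0&-I&0\\k_1I&-k_2L&k_1L\\-I&0&-L\end{bmatrix},\qquad P=\begin{bmatrix}I\\0\\0\end{bmatrix},\qquad \mathcal B=\operatorname{diag}(J_E,J_E,J_E).$$
Put $\mathcal C\zeta=\operatorname{col}(y_O,z_O)$.

Let $\mathcal T$ be the space of $\mathbb R^{Nn}$-valued functions $\delta(t)=\sum_{\nu\in\Omega}\delta_\nu e^{\mathrm i\nu t}$, with inner product $\langle\delta,\delta'\rangle=\sum_\nu\bar\delta_\nu^{\,T}\delta'_\nu$ and the associated norm. Every disturbance $d$ belongs to $\mathcal T$.

**Lemma 1.** (a) There are linear maps $X,\Gamma$ from $\mathcal T$ to real trigonometric polynomials with frequencies in $\Omega$ such that
$$\tfrac{d}{dt}X\delta=\mathcal AX\delta+P\delta+\mathcal B\Gamma\delta,\qquad P^TX\delta=0. \tag{5}$$
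(b) There are matrices $\Lambda_\nu=\bar\Lambda_{-\nu}$, $\nu\in\Omega$, such that every complex vector $\xi=\operatorname{col}(x,y,z)$ satisfies
$$\|\Lambda_\nu\mathcal C\xi-x\|\le c\,\|(I-PP^T)(\mathrm i\nu-\mathcal A)\xi\|. \tag{6}$$

*Proof:* (a) It suffices to show that $(\xi,v)\mapsto(\mathrm i\nu-\mathcal A)\xi-\mathcal Bv$, restricted to $P^T\xi=0$, is onto. One then solves (5) frequency by frequency, with conjugate choices at $\pm\nu$.

Suppose that $\operatorname{col}(p_1,p_2,p_3)^T$ annihilates the range. Then $p_1,p_2,p_3$ vanish on $E$, and
$$p_1+(\mathrm i\nu+k_2L^T)p_2=0,\qquad L^Tp=\mathrm i\nu p_3,\quad\text{where }p=k_1p_2-p_3.$$
Hence $p$, $L^Tp_2$ and $L^Tp$ vanish on $E$. So does $(L^T)^2p=\mathrm i\nu(k_1L^Tp_2-L^Tp)$. By (C1), $p=0$. Since $\nu\ne0$, we get $p_3=p_2=p_1=0$.

(b) The right side of (6) vanishes on the subspace defined by
$$(\mathrm i\nu+k_2L)y=-\mathrm i\nu k_1z,\qquad x=-(\mathrm i\nu+L)z. \tag{7}$$
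If also $\mathcal C\xi=0$, then $y$ and $Ly$ vanish on $O$. By (C2), $y=0$, and then $z=x=0$. Thus $x=\Lambda_\nu\mathcal C\xi$ on this subspace for some $\Lambda_\nu$. Inequality (6) follows because a linear map that vanishes on the kernel of another factors through it. ∎

Agent $j\in E$ stores an estimate $\delta^j\in\mathcal T$ of $d$ and a scale $s_j$, initially $0$ and $1$. It applies $v_j=(\Gamma\delta^j)_j$, plus the pulses described below.

Assign each $i\in O$ to one equipped agent that observes $(y_i,z_i)$, with each equipped agent assigned to itself. Let $o^j$ be $\mathcal C(\zeta-X\delta^j)$ with the entries not assigned to $j$ set to zero. Agent $j$ can compute $o^j$.

The design parameters are $T_0,T,H\ge1$, $\gamma,\rho>0$, $q\in(\frac12,1)$, and a finite codebook $\mathcal W\subset\{\delta\in\mathcal T:\|\delta\|\le\rho\}$. Fix a map from the binary words of some length $\ell$ onto $\mathcal W$, and put
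$$M=1+\gamma N\rho/(1-q).$$

During $[0,T_0]$, $v=0$, and agent $j$ records
$$R_j=T_0\max_{t\le T_0}\|o^j(t)-o^j(0)\|.$$
Afterwards, time is divided into *rounds* of two slots, each of length $T$. The first slot lets transients decay. In the second, $[t_1,t_1+T]$, the following operations are available.

- To *send at scale $\sigma$*, agent $j$ replaces $b_j$ by $b_j+H\sigma b_0$ in its own equations, where $b_0$ is a fixed unit vector. This pulse is part of $v_j$.
- To *listen at scale $\sigma$*, it measures the change across the slot of the $y_j$-entry of $o^j$. It *hears* if this change has norm greater than $H\sigma\omega/(2N)$.
- To *read*, it computes $r^j\in\mathcal T$ with coefficients
$$r^j_\nu=\frac{\Lambda_\nu}T\int_{t_1}^{t_1+T}\big(o^j(t)-o^j(t_1)\big)e^{-\mathrm i\nu t}\,dt.$$

**Algorithm 1.** In epoch $k=1,2,\dots$, each $j\in E$ proceeds as follows.

1. *Call (one round).* Send at scale $Mk$ if $k-1\le R_j$. Listen at scale $Mk$. On hearing, reset $\delta^j=0$ and $s_j=k$.
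2. *Read (one round).* Compute $r^j$, and select a word for an element of $\mathcal W$ nearest to $r^j/s_j$.
3. *Exchange ($\ell|E|$ rounds).* The agents take turns in a fixed order. In its turn, agent $j$ transmits one bit per round, sending at scale $s_j$ for a one and remaining silent for a zero. It listens at scale $s_j$ in every round, and so decodes $|E|$ elements of $\mathcal W$.
4. *Update.* Add $\gamma s_j$ times the sum of the decoded elements to $\delta^j$. Replace $s_j$ by $qs_j$.

The algorithm is distributed. Bits may be decoded incorrectly in early epochs, and the calls serve to end that phase with a simultaneous reset.

### B. Convergence Analysis

For $d=0$ and $v=0$, system (4) has the equilibrium $\zeta^*=\operatorname{col}(x^*,y^*,z^*)$, where $y^*=-\nabla f(x^*)$ and $Lz^*=b-x^*$. The blocks of $y^*$ are equal, and $z^*$ is determined up to a common shift of its blocks. We therefore use the seminorm $|\operatorname{col}(x,y,z)|_*=\|\operatorname{col}(x,y,\Pi z)\|$.

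For $\delta\in\mathcal T$, let $\xi^\delta=\zeta-\zeta^*-X\delta$. By (5), its first block is $\tilde x=x-x^*$, and it solves
$$\dot\eta=\mathcal A\eta-Pg+\psi,\qquad \tilde x^Tg\ge\omega\|\tilde x\|^2,\qquad\|g\|\le\theta\|\tilde x\|, \tag{8}$$
with $g=\nabla f(x)-\nabla f(x^*)$ and $\psi=P(d-\delta)+\mathcal B(v-\Gamma\delta)$. From now on, $\xi$ denotes $\xi^d$.

We prove the required stability estimate directly. The one in [6] cannot be used, because its coefficient for the decay of the allocation error is at most $\omega k_1-k_1^2/2-\theta^2/2\le0$.

**Lemma 2.** There are $\alpha,\mu>0$ such that every solution $\eta=\operatorname{col}(\tilde x,\tilde y,\tilde z)$ of (8) satisfies
$$|\eta(t)|_*\le c_0e^{-\alpha(t-t_0)}|\eta(t_0)|_*+c_0\sup_{[t_0,t]}\|\psi\|. \tag{9}$$
If $\psi=Pe$ with $e\in\mathcal T$, then a fixed quadratic form $V_0$, equivalent to $|\eta|_*^2$, satisfies
$$\dot V_0\le-\mu\|\tilde x\|^2+\tilde x^Te. \tag{10}$$
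If moreover $1_N^T\tilde z(t_0)=0$, then
$$\|\eta(t)\|\le c\big(|\eta(t_0)|_*+\|e\|\big),\qquad t\ge t_0. \tag{11}$$

*Proof:* Let $\kappa=k_1/(k_2-1)$, $\bar y=(I-\Pi)\tilde y$, $\bar z=\Pi\tilde z$ and $\phi=\Pi(\tilde y/\kappa-\tilde z)/k_2$. For $\psi=0$, system (8) gives
$$\begin{aligned}
\dot{\tilde x}&=-g-\bar y-\kappa k_2\phi-\kappa\bar z,&\dot{\bar y}&=k_1(I-\Pi)\tilde x,\\
\dot\phi&=\Pi\tilde x-k_2L\phi,&\dot{\bar z}&=-\Pi\tilde x-L\bar z.
\end{aligned}$$
Take $V_0=\frac12(\|\tilde x\|^2+\|\bar y\|^2/k_1+\kappa k_2\|\phi\|^2+\kappa\|\bar z\|^2)$. Then
$$\dot V_0\le-\omega\|\tilde x\|^2+2\kappa\|\tilde x\|\|\bar z\|-\tfrac12\kappa\hat\lambda_2\big(\|\bar z\|^2+k_2^2\|\phi\|^2\big).$$
Assumption 2 says that $2\kappa<\omega\hat\lambda_2$. Hence $\dot V_0\le-\mu(\|\tilde x\|^2+\|\bar z\|^2+\|\phi\|^2)$ for some $\mu>0$. Adding $\psi=Pe$ gives (10).

Since $\bar y$ is orthogonal to $\phi$ and $\bar z$, for $\psi=0$ we also have
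$$\tfrac d{dt}\tilde x^T\bar y\le-\tfrac12\|\bar y\|^2+(k_1+\theta^2/2)\|\tilde x\|^2.$$
For small $\varepsilon>0$, the form $V=V_0+\varepsilon\tilde x^T\bar y$ is thus equivalent to $|\eta|_*^2$. For general $\psi$ it satisfies $\dot V\le-2\alpha V+c\sqrt V\|\psi\|$, which proves (9).

Finally, $1_N^T(\tilde y+k_1\tilde z)$ is constant when $\psi=Pe$. Together with (9), this proves (11). ∎

The next lemma shows that at least one equipped agent obtains a bound on the unknown data.

**Lemma 3.** There is $T_0$, independent of the costs, resources, disturbances and initial states, such that
$$|\xi(0)|_*+\|d\|\le R:=\max_{j\in E}R_j. \tag{12}$$

*Proof:* Otherwise there is a counterexample for each $T_0=m\in\mathbb N$. In each, take $\eta=\xi^0$, with $z^*$ chosen so that $1_N^T\tilde z(0)=0$. Divide $\eta$, $g$ and $d$ by the left side of (12). This preserves (8), with $\psi=Pd$, and the inequality
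$$\|g(t)-g(t')\|\le\theta\|\tilde x(t)-\tilde x(t')\|. \tag{13}$$
By (8), (11) and (13), $\eta$ and $g$ are bounded and Lipschitz on $[0,m]$, uniformly in $m$. Also, $\|\mathcal C(\eta(t)-\eta(0))\|\le N/m$ there.

The Arzelà–Ascoli theorem gives a bounded limit on $[0,\infty)$ that satisfies (8) and (13). In this limit, $\tilde y_O$ and $\tilde z_O$ are constant, and
$$|\eta(0)-(Xd)(0)|_*+\|d\|=1.$$

The identity $\dot{\tilde y}+k_1\dot{\tilde z}=-k_2L\tilde y$ gives $(L\tilde y)_O=0$. Applying (C2) to $\tilde y(t)-\tilde y(0)$ shows that $\tilde y$ is constant. Then $\dot{\tilde z}$ is constant, and it is zero by boundedness. Hence $\tilde x=-L\tilde z$ is constant, and so are $g$ and $d=g+\tilde y$. By (C0), $d=0$. Now $\eta$ is a constant solution with $\psi=0$, so (9) gives $|\eta|_*=0$. This contradicts the normalization. ∎

Let $K\ge1$ be a number to be fixed later. Call a round *$\sigma$-regular* if it starts with $|\xi|_*\le K\sigma$, all estimates satisfy $\|\delta^j-d\|\le\sigma$, and every pulse sent in it has scale $\sigma$.

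Apart from pulses, $\|v-\Gamma d\|\le c\sigma$ in such a round. Once $T$ is so large that $c_0Ke^{-\alpha T}\le1$, estimate (9) gives
$$|\xi(t_1)|_*\le c_1\sigma,\qquad |\xi(t_1+T)|_*\le c_2H\sigma. \tag{14}$$

**Lemma 4.** There is $H$, independent of $K$, such that the following holds for all sufficiently large $T$, depending on $K$. In a $\sigma$-regular round, an agent listening at scale $\sigma$ hears if and only if at least one agent sends.

*Proof:* Suppose that $m\ge0$ agents send. Let $\zeta^{**}$ be an equilibrium for the modified resources, and let $\Delta=y_i^{**}-y_i^*$, which does not depend on $i$. If $m=0$, then $\Delta=0$. In general, strong convexity gives $\omega\|x_i^{**}-x_i^*\|\le\|\Delta\|$, while $\sum_i(x_i^{**}-x_i^*)=mH\sigma b_0$. Therefore
$$\|\Delta\|\ge mH\sigma\omega/N.$$

The difference $\zeta^{**}-\zeta^*$ is a constant solution of (8) with $\|\psi\|\le cH\sigma$. So (9) gives $|\zeta^{**}-\zeta^*|_*\le cH\sigma$.

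Now apply (9) to $\zeta-\zeta^{**}-Xd$ on the second slot. At its end, the seminorm of this vector is at most $c_0e^{-\alpha T}(c_1+cH)\sigma+c\sigma$. The first term is at most $\sigma$ for large $T$.

Combining this with (14) and $\|\delta^j-d\|\le\sigma$, the measured change differs from $\Delta$ by at most $c_3\sigma$. Here $c_3$ is independent of $H$ and $K$. The choice $H=1+2Nc_3/\omega$ makes the threshold separate $m=0$ from $m\ge1$. ∎

**Lemma 5.** There are $\gamma,\rho>0$ and $q_0\in(\frac12,1)$, independent of $K$, such that the following holds for all sufficiently large $T$, depending on $K$. In a $\sigma$-regular round with no pulses and with all $\delta^j=\delta$,
$$\sum_{j\in E}\|r^j\|\le\rho\sigma,\qquad\Big\|d-\delta-\gamma\sum_{j\in E}r^j\Big\|\le q_0\sigma.$$

*Proof:* Put $e=d-\delta$, $r=\sum_jr^j$ and $\eta=\xi^\delta=\xi+Xe$. Choose $z^*$ so that the last block of $\eta$ satisfies $1_N^T\tilde z(t_1)=0$. Then $\psi=Pe$, and (11) and (14) give $\|\eta\|\le c\sigma$ on the second slot. The increments of $o^j$ are components of the increments of $\eta$, so the first inequality follows.

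Let a hat denote the average over the slot after multiplication by $e^{-\mathrm i\nu t}$, and write $\hat\eta=\operatorname{col}(\hat x,\hat y,\hat z)$. Integration by parts in (8) gives
$$(\mathrm i\nu-\mathcal A)\hat\eta=P(e_\nu-\hat g)+\mathcal O(\sigma/T). \tag{15}$$
Since $\nu\neq0$, the constant $\eta(t_1)$ contributes $\mathcal O(\sigma/T)$ to $r_\nu$. By (6) and (15),
$$r_\nu=\hat x+\mathcal O(\sigma/T). \tag{16}$$

Let $\chi^2$ be the slot average of $\|\tilde x\|^2$. Then $\|\hat x\|\le\chi$ and $\|\hat g\|\le\theta\chi$. Because $\mathrm i\nu+L$ and $\mathrm i\nu+k_2L$ are invertible, the last two block rows of (15) bound $\hat z$ and $\hat y$ by $c\chi+\mathcal O(\sigma/T)$. The first row then gives
$$\|e\|\le c\chi+\mathcal O(\sigma/T). \tag{17}$$

By (16), $\langle e,r\rangle$ equals the slot average of $\tilde x^Te$ up to $\mathcal O(\sigma^2/T)$. By (10), this average is at least $\mu\chi^2-\mathcal O(\sigma^2/T)$. Using (17), we obtain, for some $\mu_1>0$,
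$$\langle e,r\rangle\ge\mu_1\|e\|^2-\mathcal O(\sigma^2/T).$$
Enlarge $\rho$ so that $\rho\ge\mu_1$, and set $\gamma=\mu_1/(2\rho^2)$. Then $2\gamma\mu_1\le1$, and for large $T$,
$$\|e-\gamma r\|^2\le(1-2\gamma\mu_1+\gamma^2\rho^2)\sigma^2+\mathcal O(\sigma^2/T)\le(1-\gamma\mu_1)\sigma^2.$$
Take $q_0=\sqrt{1-\gamma\mu_1}$. ∎

**Theorem 1.** Under Assumptions 1 and 2 and (C0)–(C2), the parameters of Algorithm 1 can be chosen so that $x,y,z,u$ are bounded and
$$\|x(t)-x^*\|\le\bar c\,e^{-\beta t}$$
for all costs, resources, disturbances and initial states. The parameters and the rate $\beta>0$ are independent of these data, while $\bar c$ may depend on them.

*Proof:* Take $T_0,H,\gamma,\rho,q_0$ from Lemmas 3–5, and set $q=(1+q_0)/2$. Let $\mathcal W$ be a finite $(q-q_0)/(\gamma N)$-net of the ball of radius $\rho$ in $\mathcal T$. Put $k^*=\lfloor R\rfloor+1$. Some agent sends in the call of epoch $k^*$, and none sends in a later call.

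*Step 1: the last reset.* Whatever has been decoded, $s_j\le k$ up to the end of epoch $k$. Summing the updates since the latest reset, or since the start, gives $\|\delta^j\|\le(M-1)k$ over the same period.

For $k\ge k^*$, Lemma 3 therefore gives $\|\delta^j-d\|\le Mk$ and $\|v-\Gamma d\|\le cHMk$ up to the end of epoch $k$. By (9) and (12), during this period,
$$|\xi|_*\le c_4HMk, \tag{18}$$
with $c_4$ independent of $T$.

Now fix $K=\max\{1,\,c_4HM,\,2c_2H\}$, and then fix $T$ large enough for (14) and Lemmas 4 and 5. Every call with $k\ge k^*$ is $Mk$-regular. By Lemma 4, all equipped agents reset in epoch $k^*$, and none resets afterwards.

*Step 2: contraction.* Let $\sigma_k=k^*q^{k-k^*}$. We claim that the reading round of each epoch $k\ge k^*$ starts with a common estimate $\delta^j=\delta$ and with
$$s_j=\sigma_k,\qquad\|d-\delta\|\le\sigma_k,\qquad|\xi|_*\le K\sigma_k.$$
For $k=k^*$, this follows from the reset, (12) and (18).

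Assume the claim for $k$. By (14) and $K\ge c_2H$, the reading round and all exchange rounds are $\sigma_k$-regular. By Lemma 4, every agent decodes every word correctly. By Lemma 5 and the choice of $\mathcal W$, the new common estimate has error at most
$$q_0\sigma_k+(q-q_0)\sigma_k=\sigma_{k+1}.$$
The next call contains no pulse and starts with $|\xi|_*\le c_2H\sigma_k\le K\sigma_{k+1}$. It is therefore also $\sigma_{k+1}$-regular, and (14) proves the claim for $k+1$.

By (9), $|\xi|_*\le c(K+H)\sigma_k$ throughout each epoch $k>k^*$. Epochs have the fixed length $2T(2+\ell|E|)$, so the convergence is exponential with a rate independent of the data.

Finally, $v-\Gamma d$ decays exponentially. Hence $1_N^T(\tilde y+k_1\tilde z)$, formed from $\xi$, has an integrable derivative. Thus $\xi$ is bounded, and so are $\zeta$ and $u$. ∎

### C. Necessity and the Number of Equipped Agents

**Theorem 2.** For any $k_1,k_2>0$, if a pooled strategy solves the problem, then (C0)–(C2) hold. Consequently, under Assumption 2, pooled solvability, distributed solvability and (C0)–(C2) are equivalent.

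*Proof:* *(C0).* Suppose that $0\in\Omega$, and take $h_0$ real. For one plain agent, replace $f_i(x_i)$ by $f_i(x_i)+h_0^Tx_i$ and $d_i$ by $d_i+h_0$. The trajectories of $x,y,z$ are unchanged. The optimum changes, since the gradients at $x^*$ no longer coincide. So the strategy fails in one of the two instances.

We may now assume (C0). Fix $\nu\in\Omega$.

*(C1).* Suppose that $p\ne0$ and that $p,L^Tp,(L^T)^2p$ vanish on $E$. Let $D$ be the distributional time derivative. In the rows of the plain agents, (3) gives
$$(D+L)z=b-x,\qquad(D+k_2L)y=-k_1Dz,\qquad y=d-\nabla f(x)-Dx.$$
The operators $p^T$, $p^T(D+L)$ and $\Theta(D)=p^T(D+L)(D+k_2L)$ involve only these rows. Hence, whatever the equipped agents do, $\Theta(D)y=k_1p^TDx$. Using $L\nabla f(x^*)=0$, we obtain
$$\Theta(D)d=\Theta(D)\big(\nabla f(x)-\nabla f(x^*)+D\tilde x\big)+k_1p^TD\tilde x.$$
If $x\to x^*$, the convolution of the right side with any test function tends to zero. The trigonometric polynomial $\Theta(D)d$ must then vanish. However, the row vector $\Theta(\mathrm i\nu)$ is nonzero. Choosing $d=\operatorname{Re}(p'\otimes h_\nu e^{\mathrm i\nu t})$ with $\Theta(\mathrm i\nu)p'\ne0$ gives a contradiction.

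*(C2).* Suppose that $p\ne0$ and that $p,Lp$ vanish on $O$. Take $f_i=\omega\|x_i\|^2/2$, and define
$$\hat y=p,\qquad\hat z=-\frac{(\mathrm i\nu+k_2L)p}{\mathrm i\nu k_1},\qquad\hat x=-(\mathrm i\nu+L)\hat z,\qquad\hat d=(\mathrm i\nu+\omega)\hat x+p.$$
Then $\hat y,\hat z$ vanish on $O$, and $\hat x,\hat d$ vanish on $E$, while $\hat x\ne0$.

Given a closed-loop solution, add $\operatorname{Re}(\hat x\otimes h_\nu e^{\mathrm i\nu t})$ to $x$, and modify $y,z,d$ in the same way. The equations of the plain agents remain satisfied. Nothing observed or chosen by an equipped agent changes. We thus obtain a second closed-loop solution with the same optimum. The two allocations differ by a nonzero sinusoid, so they cannot both converge.

The equivalence now follows from Theorem 1. ∎

**Corollary 1.** Let Assumptions 1 and 2 and (C0) hold.

(a) Solvability requires $|E|\ge\lceil N/3\rceil$ on every digraph.

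(b) On a directed ring, the problem is solvable if and only if no three consecutive agents are plain.

(c) If $\mathcal G$ has a directed Hamiltonian cycle, the least number of equipped agents is $\lceil N/3\rceil$ for almost all balanced weights. The same holds for almost all symmetric weights on an undirected graph with a Hamiltonian path.

(d) On the complete graph with equal weights, the least number is $N-1$.

*Proof:* (a) The matrix in (C1) has $3|E|$ columns.

(b) Here $(Lp)_i=a(p_i-p_{i-1})$ for some $a>0$. The columns in (C1) span the coordinates $j,j+1,j+2$ with $j\in E$. If $p$ and $Lp$ vanish on $O$, then $p$ vanishes at $j,j-1,j-2$ for each $j\in E$. So the stated condition is equivalent to (C1) and implies (C2).

(c) Equip every third agent along the cycle, and keep the set $O$ of the full digraph. The minors in (C1) and (C2) are polynomials on the linear space of real balanced weights supported on the edges of $\mathcal G$. By the proof of (b), both ranks are $N$ when the weights are one on the cycle and zero elsewhere. They are therefore $N$ almost everywhere, including on the open cone of positive weights.

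In the undirected case, cut the path into blocks of three, with the last possibly shorter, and equip the first agent of each block. Unit weights on the path edges inside the blocks, with zero weights elsewhere, satisfy (C1). The same polynomial argument applies, and (C1) implies (C2).

(d) The columns in (C1) span the same space as $J_E$ and $1_N$. This space has dimension $|E|+1$. ∎

Algorithm 1 is nonlinear and time-varying. The last result shows that conventional linear internal models cannot replace it.

**Proposition 1.** Let $n=1$, $k_1,k_2>0$ and $0\notin\Omega$. Consider the unit-weight directed ring with $N=3m\ge6$ and $E=\{1,4,\dots,N-2\}$. No distributed strategy of finite-dimensional linear time-invariant controllers solves the problem with bounded states from every initial state of the agents and controllers.

*Proof:* Suppose that one does. Take $f_i=\omega x_i^2/2$ and $b=0$, so that the closed loop is linear and $x^*=0$. Fix $\nu\in\Omega$. Call a complex solution a *mode* if all its signals, including $d$, are constant multiples of $e^{\mathrm i\nu t}$, and denote their amplitudes by hats.

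Every mode must have $\hat x=0$. Every $\hat d\in\mathbb C^N$ occurs in some mode, obtained by extracting the component at frequency $\nu$ from a bounded solution. For a plain agent with $\hat x_i=0$,
$$\hat y_i=\hat d_i,\qquad\hat z_{i-1}=(\mathrm i\nu+1)\hat z_i,\qquad k_2\hat y_{i-1}=(\mathrm i\nu+k_2)\hat y_i+\mathrm i\nu k_1\hat z_i. \tag{19}$$

Let $\hat d$ be supported on $\{2,3\}$. By (19), varying $(\hat d_2,\hat d_3)$ makes the message $(\hat y_3,\hat z_3)$ arbitrary. Applied to agents 6 and 5, (19) gives $\hat y_4=\hat z_4=0$. Thus, for every incoming message of frequency $\nu$, agent 4 and its controller have a compatible undisturbed motion in which they send zero.

Now put all agents other than 3 and 4 at rest. Set $\hat x_3=1$, solve the last two equations of (3) for $\hat z_3,\hat y_3$, and define $\hat d_3$ by the first. Give agent 4 the motion just found for this message. The result is a closed-loop mode with $\hat x\ne0$, a contradiction. ∎

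## IV. CONCLUSIONS

For the resource allocation algorithm of [6], with gains satisfying Assumption 2, a proper subset of agents can reject all disturbances exactly when (C0)–(C2) hold. Each equipped agent controls one input and two broadcast variables, which explains the sharp fraction of one third. Extra links among the equipped agents do not enlarge the class of solvable networks, because the resource price already lets them communicate.

The construction requires exact weights, known frequencies and a common clock, and each equipped agent stores an estimate of the whole disturbance. Its exponential rate has not been optimized.

## REFERENCES

[1] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems," *Automatica*, vol. 74, 2016.

[2] Z. Deng, S. Liang, and Y. Hong, "Distributed continuous-time algorithms for resource allocation problems over weight-balanced digraphs," *IEEE Trans. Cybern.*, vol. 48, 2018.

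[3] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[4] H. Bai and S. Y. Shafi, "Output synchronization of nonlinear systems under input disturbances," arXiv:1312.6421, 2013.

[5] X. Wang, Y. Hong, and H. Ji, "Distributed optimization for a class of nonlinear multiagent systems with disturbance rejection," *IEEE Trans. Cybern.*, vol. 46, 2016.

[6] S. Li, Z. Deng, and X. Nian, "Distributed resource allocation algorithm for disturbed multi-agent systems over weight-balanced digraphs," in *Proc. Int. Symp. Mathematical Theory of Networks and Systems*, Hong Kong, 2018.

[7] T. Ishizaki, H. Sasahara, M. Inoue, T. Kawaguchi, and J. Imura, "Modularity-in-design of dynamical network systems: Retrofit control approach," arXiv:1902.01625, 2019.

[8] L. C. G. Lebon and C. Altafini, "Geometric control theory over networks: Minimal node cardinality disturbance decoupling problems," arXiv:2510.16689, 2025.

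[9] L. C. G. Lebon, J. de Vlas, J. K. Fichte, and C. Altafini, "A polynomial-time algorithm for the minimal input/output node cardinality disturbance decoupling problem over networks via output feedback," arXiv:2610.22735, 2026.

[10] E. J. Davison, "The robust decentralized control of a general servomechanism problem," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[11] H. Kobayashi, H. Hanafusa, and T. Yoshikawa, "Controllability under decentralized information structure," *IEEE Trans. Autom. Control*, vol. 23, 1978.

[12] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[13] D. Patt, L. Liu, J. Chandrasekar, D. S. Bernstein, and P. P. Friedmann, "Higher-harmonic-control algorithm for helicopter vibration reduction revisited," *J. Guid. Control Dyn.*, vol. 28, 2005.
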